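# One Descent Inequality Proves the Convergence of GSAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate Gap Guided Sharpness-Aware Minimization (GSAM) descends along the gradient of a *perturbed loss* and ascends in an orthogonal direction. The convergence theorem of Zhuang et al. (2022) bounds the mean squared gradients of the original and perturbed losses by $O(\log T/\sqrt T)$. Its proof treats the two losses separately and tracks angles between gradients through Hessian expansions. We obtain both bounds from one descent inequality, in three displayed formulas. The proof uses a subset of the assumptions of the original argument, gives explicit constants, and needs no parameter to be small. Replacing one formula extends it to the usual mini-batch implementation. We also show that the noise condition left implicit in the original statement cannot simply be dropped.

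## 1 Introduction

Many training methods try to improve generalization by steering a network toward flat regions of its loss $f$. Foret et al. (2021) introduced Sharpness-Aware Minimization (SAM), which follows the gradient of a perturbed loss $f_p$. Zhuang et al. (2022) introduced GSAM, which adds an orthogonal ascent step meant to reduce the *surrogate gap* $h=f_p-f$. Their Theorem 5.1 says that this step preserves the usual non-convex convergence rate, for both $f$ and $f_p$.

The original proof runs two descent arguments. The first uses $f_p$ as a potential, so it must follow the rotation of the normalized perturbation from one iteration to the next. The second uses $f$, and must control both the angle between $\nabla f$ and $\nabla f_p$ and the coefficient of the projection of one onto the other.

None of these quantities is needed. The descent step lowers $f$ in proportion to $\langle\nabla f,\nabla f_p\rangle$. This expression is symmetric in two nearby vectors, so it controls both squared norms at once. The ascent step is orthogonal to $\nabla f_p$ on average, so it acts on $f$ only through the small vector $\nabla f_p-\nabla f$. The tools are standard in the analysis of biased gradient methods (Ajalloeian & Stich, 2020), and Appendix B credits them in detail.

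This note makes three contributions:

- We give a short, self-contained proof of both bounds in the GSAM convergence theorem (Thm. 4.1, proved in Appendix A.1).
- We extend the proof to shared mini-batches (Corollary 4.1.1), and show that bounded unbiased gradients alone do not suffice (Lemma 3.1).
- For the companion theorem on the surrogate gap, we prove the upper bound in one line and give a counterexample to the lower bound (Thm. 4.2).

## 2 Preliminaries

### 2.1 Notations

- $f:\mathbb R^k\to\mathbb R$: a loss with $f\ge f_{min}$ that is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Convexity is not assumed.
- $w_t$: the iterate at step $t\ge1$. The start $w_1$ is fixed, and $D=f(w_1)-f_{min}$.
- $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$: the learning rate and perturbation radius, with $\eta_0>0$ and $\rho_0\ge0$.
- $w_t^{adv}=w_t+\delta_t$: the perturbed weight. GSAM takes $\delta_t=\rho_t z/(\|z\|+\epsilon)$, where $\epsilon>0$ and $z$ is $\nabla f(w_t)$ or its observation. Our upper bounds use only $\|\delta_t\|\le\rho_t$.
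- $v_t=\nabla f(w_t)$ and $p_t=\nabla f_p(w_t)$: the two gradients. As in the original proof, $\nabla f_p(w_t)$ means $\nabla f(w_t^{adv})$.
- $g^{(t)},g_p^{(t)}$: noisy observations of $v_t,p_t$, each of norm at most $G$.
- $g_\perp^{(t)}$: the component of $g^{(t)}$ orthogonal to the span of $g_p^{(t)}$. In particular $\|g_\perp^{(t)}\|\le G$.
- $\alpha\in\mathbb R$: the weight of the ascent step.

Smoothness of $f$ enters in two ways. By definition,

$$\|p_t-v_t\|\le L\rho_t, \tag{1}$$

and by integrating $\nabla f$ along a segment,

$$f(w+d)\le f(w)+\langle\nabla f(w),d\rangle+\tfrac L2\|d\|^2. \tag{2}$$

### 2.2 GSAM and its noise model

As in the original proof, the base optimizer is stochastic gradient descent (SGD):

$$w_{t+1}=w_t-\eta_tu_t,\qquad u_t=g_p^{(t)}-\alpha g_\perp^{(t)}. \tag{3}$$

The original statement does not define "noisy observation", so we take the meaning from its proof. Step 1.0 of that proof (Zhuang et al., 2022, Appendix A.4) bounds both observations by $G$. It also uses that, given the past, $g_p^{(t)}$ has mean $p_t$ and the mean of $g_\perp^{(t)}$ is orthogonal to $p_t$. We need only the following consequences:

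$$\mathbb E\big[g_p^{(t)}-p_t\,\big|\,w_t\big]=0,\qquad \mathbb E\big\langle p_t,g_\perp^{(t)}\big\rangle=0. \tag{N}$$

## 3 The ascent step can be controlled without angles

### 3.1 Unbiased gradients alone are not enough

Zhuang et al. regard the orthogonality in (N) as automatic. However, $g_\perp^{(t)}$ is constructed to be orthogonal to the observation $g_p^{(t)}$, and this need not carry over to $p_t$. Without some further condition, the theorem is false.

**Lemma 3.1.** *For every $\alpha\ne0$ there are a smooth, lower-bounded $f$ on $\mathbb R^2$ and a bounded unbiased gradient oracle such that, for all $\eta_0,\rho_0>0$, GSAM has $\|v_t\|=\|p_t\|=1$ at every step. The first identity in (N) holds in this example.*

The example is in Appendix A.3. We therefore keep (N), as the original proof does. Corollary 4.1.1 replaces it with a standard assumption on mini-batches.

### 3.2 The gradient of the surrogate gap controls both steps

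To first order, the expected decrease of $f$ is $\eta_t\mathbb E\langle v_t,u_t\rangle$. Under (N), the descent step contributes

$$\langle v_t,p_t\rangle=\tfrac12\|v_t\|^2+\tfrac12\|p_t\|^2-\tfrac12\|p_t-v_t\|^2 \tag{4}$$

to this inner product, and the ascent step contributes $\alpha\langle p_t-v_t,g_\perp^{(t)}\rangle$. The two positive terms in Eq. 4 are exactly the quantities to be bounded. Every other term contains $p_t-v_t=\nabla h(w_t)$, which is small by Eq. 1.

## 4 Theoretical properties of GSAM

### 4.1 Convergence during training

**Theorem 4.1** (Zhuang et al., 2022, Theorem 5.1, with explicit constants). *Let $f$ be $L$-smooth and bounded below. Run Eq. 3 with $\eta_t=\eta_0/\sqrt t$, $\rho_t=\rho_0/\sqrt t$ and any constant $\alpha$, using observations that are bounded by $G$ and satisfy (N). Then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(w_t)\|^2+\|\nabla f_p(w_t)\|^2\Big]\le\frac{2D/\eta_0+K(1+\log T)}{\sqrt T},$$

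*where $K=L^2\rho_0^2+2|\alpha|LG\rho_0+(1+\alpha^2)LG^2\eta_0$.*

Both original inequalities follow, with $C_1=C_3=2D/\eta_0+K$ and $C_2=C_4=K$.

The proof uses nothing about $p_t$ except Eq. 1 and (N). It therefore also applies when $p_t$ is the gradient of the exact perturbed loss $\max_{\|\delta\|\le\rho_t}f(w+\delta)$, provided that gradient exists. Indeed, $h$ is then a maximum of the $L\rho_t$-Lipschitz functions $f(\cdot+\delta)-f$, so Eq. 1 still holds. Under either reading, Eq. 1 gives $\|\nabla h(w_t)\|^2\le L^2\rho_0^2/t$, which strengthens the conclusion about $h$ in Step 3 of the original proof.

In practice, both observations come from one mini-batch, and (N) may fail. The argument covers this case as well.

**Corollary 4.1.1.** *In Thm. 4.1, replace (N) by the assumption that $g^{(t)}=\nabla F_t(w_t)$ and $g_p^{(t)}=\nabla F_t(w_t^{adv})$ for a random $L$-smooth loss $F_t$, with $\mathbb E[g^{(t)}\mid w_t]=\nabla f(w_t)$. Then the same bound holds with $K+4LG\rho_0$ in place of $K$.*

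### 4.2 Decrease of the surrogate gap

Let $f$ be the training loss, and let $v_{t,\perp}$ be the component of $v_t$ orthogonal to $p_t$. Zhuang et al. (2022, Appendix A.6) measure the effect of the ascent step on $h$ by the first-order decrease $\Delta h_t=\alpha\eta_t\|v_{t,\perp}\|^2$. Their Theorem 5.3 asserts that

$$\frac{\alpha c^2\rho_0^2\eta_0|\sigma|_{min}^2}{G^2}\le\sum_{t=1}^\infty\Delta h_t\le2.7\,\alpha L^2\eta_0\rho_0^2, \tag{5}$$

where $c^2$ is a lower bound on the variance of $g^{(t)}$, and $|\sigma|_{min}$ is a lower bound on the absolute eigenvalues of the Hessian.

**Theorem 4.2.** *Let $\alpha,\rho_0>0$. The upper bound in Eq. 5 holds along every trajectory. The lower bound is false in general: the sum can be zero while $c,|\sigma|_{min}>0$ and all assumptions of Thm. 4.1 hold.*

The proof is in Appendix A.4. Curvature can make $p_t-v_t$ nonzero while leaving it parallel to $p_t$, and then $v_{t,\perp}$ vanishes. Thm. 4.1 does not depend on this result.

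### 4.3 Comparison with proofs in the literature

The only earlier proof of Thm. 4.1 for $\alpha\neq0$ that we know of is the original one.

| | Zhuang et al. (2022) | Appendix A.1 |
|---|---|---|
| Potentials | $f_p$, then $f$ | $f$ |
| Length | over forty numbered lines | three displays, using Eqs. 1, 2 and 4 |
| Hessian expansions and small-angle approximations | used | none |
| Comparison of $\delta_{t+1}$ with $\delta_t$ | used | none |
| Coefficient of the projection of $v_t$ onto $p_t$ | assumed to lie between positive constants | no assumption |
| Size of $\eta_t,\rho_t$ | small enough to drop remainders | any $\eta_0,\rho_0$ |

When $\rho_0=0$ and $g_p^{(t)}=g^{(t)}$, Thm. 4.1 is the classical rate for SGD, and our Steps 2 and 3 reduce to its textbook proof. Passing from SGD to GSAM thus costs one inequality (Eq. 6) and the expansion of a square (Eq. 4).

## 5 Conclusion

Both convergence bounds for GSAM follow from the descent inequality for the original loss, because the two gradients differ by at most $L\rho_t$. The argument works in the original noise model and for shared smooth mini-batches. Like the original proof, it concerns SGD as the base optimizer and a decaying radius.

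## A Proofs

### A.1 Proof of Thm. 4.1

The updates are bounded, so each $w_t$ is bounded and all expectations below are finite.

**Step 1: Bound the ascent step.** Since $v_t$ is a function of $w_t$, (N) gives the equality below. The inequality follows from Cauchy–Schwarz, Eq. 1 and $\|g_\perp^{(t)}\|\le G$:

$$\mathbb E\langle v_t,u_t\rangle=\mathbb E\langle v_t,p_t\rangle+\alpha\,\mathbb E\big\langle p_t-v_t,g_\perp^{(t)}\big\rangle\ \ge\ \mathbb E\langle v_t,p_t\rangle-|\alpha|LG\rho_t. \tag{6}$$

**Step 2: Descent of $f$.** Since $g_\perp^{(t)}\perp g_p^{(t)}$, we have $\|u_t\|^2\le(1+\alpha^2)G^2$. Apply Eq. 2 with $d=-\eta_tu_t$, and then Eqs. 6, 4 and 1:

$$\begin{aligned}
2\,\mathbb E\big[f(w_t)-f(w_{t+1})\big]&\ge2\eta_t\,\mathbb E\langle v_t,u_t\rangle-(1+\alpha^2)LG^2\eta_t^2\\
&\ge\eta_t\,\mathbb E\big[\|v_t\|^2+\|p_t\|^2\big]-\eta_t\big(L^2\rho_t^2+2|\alpha|LG\rho_t+(1+\alpha^2)LG^2\eta_t\big).
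\end{aligned} \tag{7}$$

**Step 3: Total bound.** The last subtracted term is at most $\eta_0K/t$. Sum Eq. 7 over $t\le T$, using $\eta_t\ge\eta_0/\sqrt T$, $f(w_{T+1})\ge f_{min}$ and $\sum_{t\le T}1/t\le1+\log T$:

$$\frac{\eta_0}{\sqrt T}\sum_{t=1}^T\mathbb E\big[\|v_t\|^2+\|p_t\|^2\big]\le2D+\eta_0K(1+\log T). \tag{8}$$

Divide by $\eta_0\sqrt T$. $\square$

### A.2 Proof of Corollary 4.1.1

Only Step 1 used (N). The norm of $g_\perp^{(t)}$ is the distance from $g^{(t)}$ to the span of $g_p^{(t)}$, so smoothness of $F_t$ gives

$$\|g_\perp^{(t)}\|\le\|g^{(t)}-g_p^{(t)}\|\le L\rho_t.$$

Unbiasedness gives $\|v_t\|\le G$ and $\mathbb E\langle v_t,g^{(t)}-v_t\rangle=0$. Hence

$$\mathbb E\langle v_t,u_t-p_t\rangle=\mathbb E\big\langle v_t,\ (g_p^{(t)}-g^{(t)})+(v_t-p_t)-\alpha g_\perp^{(t)}\big\rangle\ge-(2+|\alpha|)LG\rho_t.$$

This is the inequality of Eq. 6 with $2+|\alpha|$ in place of $|\alpha|$. Steps 2 and 3 now apply with $K$ increased by $4LG\rho_0$. $\square$

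### A.3 Proof of Lemma 3.1

Let $f(x,y)=\sin x$ for $x\le0$ and $f(x,y)=x$ for $x>0$. This function is $1$-smooth and at least $-1$. For a uniform random sign $s$, let the oracle return

$$\nabla f(x,y)+\big(0,\ s\,n(x)\big),\qquad n(x)=\begin{cases}1-2/\alpha,&x\le0,\\ 1,&x>0.\end{cases}$$

It is bounded and unbiased at every point. Start at the origin, draw a fresh sign at each step, and use it for both calls.

Suppose $w_t$ has first coordinate $0$. Then $w_t^{adv}$ has positive first coordinate, for either choice of $z$ in Sec. 2.1. So $v_t=p_t=(1,0)$, and

$$g_p^{(t)}=(1,s),\qquad g^{(t)}=\big(1-\tfrac1\alpha\big)(1,s)+\tfrac1\alpha(1,-s).$$

Since $(1,-s)\perp(1,s)$, we get $\alpha g_\perp^{(t)}=(1,-s)$ and $u_t=(0,2s)$. By induction, the first coordinate stays $0$ forever. Finally, $g_p^{(t)}-p_t=(0,s)$ has mean zero given $w_t$. $\square$

### A.4 Proof of Thm. 4.2

**Step 1: Upper bound.** The distance from $v_t$ to the span of $p_t$ is at most $\|v_t-p_t\|\le L\rho_t$. Therefore

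$$\sum_{t\ge1}\Delta h_t\le\alpha L^2\eta_0\rho_0^2\sum_{t\ge1}t^{-3/2}\le2.7\,\alpha L^2\eta_0\rho_0^2.$$

**Step 2: Counterexample to the lower bound.** Take $f(w)=\frac12\|w\|^2$, $w_1=0$ and $\eta_0\le1$. Fix a unit vector $e$, let the $\xi_t$ be independent and uniform on the segment $[-e,e]$, and set $g^{(t)}=v_t+\xi_t$ and $g_p^{(t)}=p_t+\xi_t$. Then $|\sigma|_{min}=1$ and $c^2=1/3$.

All vectors stay on the line $\mathbb Re$. For either choice of $z$, almost surely $g_p^{(t)}\ne0$, and $p_t\ne0$ whenever $v_t\ne0$. Hence $g_\perp^{(t)}=v_{t,\perp}=0$, and (N) holds. The update is

$$w_{t+1}=(1-\eta_t)w_t-\eta_t(\delta_t+\xi_t).$$

By induction $\|w_t\|\le1+\rho_0$, so the observations are bounded by $G=2+2\rho_0$. GSAM coincides with SAM and every $\Delta h_t$ is zero, while the left side of Eq. 5 is positive. $\square$

## B Related works

The convergence theorem and the upper bound in Eq. 5 are due to Zhuang et al. (2022). Step 2 of their convergence proof already uses $f$ as a potential, for the bound on $\nabla f$ alone. Their estimate of the angle between the two gradients is an approximate form of the distance bound in Appendices A.2 and A.4. Harada & Iiduka (2024) proved a different convergence result for mini-batch GSAM. They use a fixed radius, twice differentiable sample losses, and parameters tied to a target accuracy, and they bound the orthogonal component by a constant.

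Summing the descent inequality is the standard analysis of non-convex SGD (Ghadimi & Lan, 2013), and Ajalloeian & Stich (2020) developed it for biased gradients. The use of Eq. 4 is familiar in that setting. Adly & Le (2026, Lemma 1) apply it to deterministic SAM, where they discard the perturbed-gradient term under a step-size restriction. We keep that term, which yields both bounds together, and we handle the ascent step by Eq. 6.

For SAM and variants without the orthogonal ascent step, Andriushchenko & Flammarion (2022) proved stochastic convergence with unnormalized perturbations, and Mi et al. (2022) obtained the rate $O(\log T/\sqrt T)$ for $\nabla f$. Li & Giannakis (2023) bounded the gradient at the perturbed point as well, by comparing it with the unperturbed gradient. Khanh et al. (2024) analyzed SAM as inexact gradient descent. Si & Yun (2023) showed that a constant radius can prevent convergence to a stationary point.
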